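\documentclass[amsmath,amssymb,aps,pra,onecolumn,notitlepage]{revtex4-2}

\usepackage{amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Ind}{\operatorname{Ind}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\ot}{\otimes}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\thmref}[1]{Theorem~\ref{thm:#1}}
\newcommand{\lemref}[1]{Lemma~\ref{lem:#1}}
\newcommand{\secref}[1]{Section~\ref{sec:#1}}

\begin{document}

\title{The Exact Query Complexity of Learning a Clifford Operation}
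\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Given oracle access to an unknown $n$-qubit Clifford operation $C$ and its complex conjugate, we show that exactly $2n+\lfloor 2\sqrt n\rfloor+1$ queries are needed to identify $C$ with certainty. With access to $C$ alone the optimum is at most two larger, and we determine it for every $n$. The best previous exact algorithm used $4n+1$ queries. If a failure probability $\delta\le 1/2$ is allowed, the optimum is $2n+\min\{2\sqrt n,(6\log_2(1/\delta))^{1/3}\}+O(1)$, which improves on the recent bound $2n+\log_2(1/\delta)+O(1)$. We also show that each fixed level $\cC_k$ of the Gottesman-Chuang hierarchy can be learnt with an optimal $\Theta(n^{k-1})$ queries without using the inverse. All our algorithms make their queries in parallel. We do not bound their running time.
\end{abstract}

\maketitle

\section{Introduction}

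Identifying an arbitrary operation on $n$ qubits takes exponentially many uses of it. The cost can be far smaller when the operation is promised to belong to a structured family. An unknown Pauli operator, for instance, is revealed by one query through superdense coding. The next family to consider is the Clifford group, which underlies most of quantum error correction, and it is natural to ask for the corresponding number.

Low \cite{Low} gave an algorithm that identifies a Clifford $C$ with certainty from $2n+1$ queries to $C$ and $2n$ to $C^\dagger$, and proved that $n$ queries are necessary. Skaras and Ginsparg \cite{SG} removed the need for $C^\dagger$, using $4n+3$ queries. More recently Chang, Caro, Larocca and West \cite{CCLW} showed that $2n+\lceil\log_2(1/\delta)\rceil+4$ queries suffice for failure probability $0<\delta<1/8$, and that the dependence on $n$ is optimal. Their method learns the Choi state of $C$ as a stabiliser state (see \cite{HL} for the optimal success probability in that task). It cannot reach $\delta=0$, and they leave the correct dependence on $\delta$ open. For exact learning, a factor of two therefore remained between the upper and lower bounds.

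We close this gap. \thmref{Exact} shows that the exact query complexity is
\[
T=2n+\lfloor 2\sqrt n\rfloor+1 .
\]
The lower bound holds for adaptive algorithms with controlled access to $C$, $C^\dagger$, the complex conjugate $C^*$ and the transpose. The upper bound uses parallel queries, all to $C$ except for at most one to $C^*$. If only $C$ is available the optimum is $T$, $T+1$ or $T+2$, and we say which.

We then allow errors. \thmref{Error} gives the complexity for all $n$ and all $\delta\le1/2$, up to an absolute additive constant. Roughly, $c$ queries beyond $2n$ reduce the failure probability to $2^{-c^3/6}$, until it drops to zero at $c\approx2\sqrt n$.

Low also learnt the higher levels $\cC_k$ of the Gottesman-Chuang hierarchy \cite{GC}, with $O(n^{k-1})$ queries to the operation and its inverse, and asked whether the inverse is needed. Skaras and Ginsparg \cite{SG} repeat this question for $k>2$. General state discrimination bounds \cite{HW} give $O(n^k)$ queries without the inverse, and diagonal gates are treated in \cite{ABDY}. \thmref{Hierarchy} shows that $O(n^{k-1})$ queries suffice for the whole of $\cC_k$.

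Our approach to the Clifford group starts from a result of Copeland and Pommersheim \cite{CP}: a group element can be identified exactly when a tensor power of the oracle contains every possible irreducible representation. Clifford tensor powers are governed by a duality with binary orthogonal groups \cite{GNW,MG}, which is a version of the theta correspondence. Over fields of odd order, Adams and Moy \cite{AM} showed that this correspondence links Lusztig's cuspidal unipotent representations \cite{Lusztig} into a chain, at ranks $k^2$ and $k(k+1)$. The same pattern over $\F$ is responsible for our $2\sqrt n$. We also borrow the ideas of Kudla's filtration \cite{Kudla} and of the conservation relation for first occurrences (see \cite{Pan,Aubert}). Qubits require characteristic two, so we prove directly the versions that we use.

All our results concern the number of queries. The Clifford algorithms of \cite{Low,SG,CCLW} run in polynomial time, and we do not know whether ours can be made to.

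\secref{Definitions} fixes notation. \secref{Exact} treats exact learning, \secref{Error} learning with errors, and \secref{Hierarchy} the higher levels. \secref{Conclusions} lists open problems. The two main technical lemmas are proved in the appendices.

\section{The Clifford Group and the Query Model}
\label{sec:Definitions}

Let $V=\F^{2n}$, with its standard symplectic form $\langle\cdot,\cdot\rangle$ and symplectic group $\Sp_n$. For $v=(p,q)\in V$, let $\sigma_v$ be the tensor product of Pauli matrices proportional to $X^pZ^q$. The Pauli group $\cP$ consists of the operators $i^\ell\sigma_v$.

\begin{definition}[\cite{GC}]
Set $\cC_1=\cP$, and let $\cC_k$ be the set of unitaries $U$ with $U\cP U^\dagger\subseteq\cC_{k-1}$. The Clifford group is $\cC=\cC_2$.
\end{definition}

The oracle has an arbitrary unknown global phase, and learning it means identifying it up to phase.

\begin{definition}
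A \emph{forward query} is an application of $C$. A \emph{general query} applies one of $I,C,C^\dagger,C^*,C^{\mathsf T}$, chosen by a quantum control register. Ancillas and arbitrary operations between queries are allowed. An algorithm is \emph{parallel} if it makes all its queries at once, without control, on separate registers.
\end{definition}

Let $\Gamma$ be the group generated by the gates $S=\operatorname{diag}(1,i)$, $e^{i\pi/4}H$ and CNOT. It contains every Clifford up to phase. The generators have entries in $\mathbb Q(i)$ and their determinants are roots of unity, so the scalars in $\Gamma$ are $\pm1,\pm i$. Thus $\Gamma$ is finite, $\Gamma/\cP\cong\Sp_n$, and there are $N=4^n|\Sp_n|$ Cliffords up to phase. We write
\[
\chi(C)=\tr C,\qquad \rho_{a,b}(C)=C^{\ot a}\ot (C^*)^{\ot b}.
\]

For a linear map $g$ of a binary vector space, put
\[
f(g)=\dim\ker(g-1),\qquad \theta_x(g)=x^{f(g)} .
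\]
We use some standard facts about quadratic forms \cite{Taylor}. For $m\ge0$ and a sign $\eps$, with $(m,\eps)\ne(0,-)$, there is up to isometry one binary space $W_m^\eps$ of dimension $2m$ with a quadratic form $Q$ such that $B(u,w)=Q(u+w)+Q(u)+Q(w)$ is nondegenerate and $\sum_w(-1)^{Q(w)}=\eps2^m$. It is an orthogonal sum of planes. Call its isometry group $\Or_m^\eps$. By Witt's theorem, every isometry between subspaces extends to an element of $\Or_m^\eps$. The function $\theta_{-1}$ is a linear character of $\Or_m^\eps$ (the Dickson invariant).

We abbreviate irreducible complex representation to \emph{irrep}. The \emph{weight} of an irrep $\pi$ of a finite group $G$ is $\mu(\pi)=(\dim\pi)^2/|G|$, so the weights sum to one. We will need the Clifford--Gallagher correspondence \cite[6.11 and 6.17]{Isaacs}. Suppose that an irreducible character $\lambda$ of $\cP$ extends to a character $\tilde\lambda$ of its stabiliser $\Gamma_\lambda$ in $\Gamma$. Then
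\begin{equation}
\label{eq:Gallagher}
\pi\longmapsto\Ind_{\Gamma_\lambda}^{\Gamma}(\tilde\lambda\,\pi)
\end{equation}
is a bijection from the irreps of $\Gamma_\lambda/\cP$ to the irreps of $\Gamma$ whose restriction to $\cP$ contains $\lambda$.

\section{Learning Clifford Operations Exactly}
\label{sec:Exact}

We first express the optimal success probability in terms of representations of $\Gamma$. We then pass to the symplectic and orthogonal groups, where the threshold can be located.

\subsection{The Optimal Success Probability}

Define
\[
s(a,b)=\frac1N\sum_{\tau}d_\tau^2,
\]
where $\tau$ runs over the distinct irreps of $\Gamma$ in $\rho_{a,b}$ and $d_\tau=\dim\tau$. The scalar $i$ acts as $i^{a-b}$ in each of these. The squared dimensions of all irreps with this property sum to $N$, so $s(a,b)=1$ exactly when all of them occur.

For forward queries the next lemma is essentially due to \cite{CP}. We give a proof that covers general queries.

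\begin{lemma}
\label{lem:Success}
\begin{enumerate}
\item[(a)] There is a parallel algorithm with $a$ queries to $C$ and $b$ to $C^*$ that identifies every Clifford with probability $s(a,b)$.
\item[(b)] Consider an algorithm that makes at most $t$ general queries and may decline to answer. For a uniformly random Clifford,
\[
\Pr[\text{correct answer}]\le\max_{a+b\le t}s(a,b)\cdot\Pr[\text{some answer}].
\]
If it makes only forward queries, the maximum can be restricted to $b=0$.
\item[(c)] $s(a,b)$ is nondecreasing in $a$ and in $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $R=Ns(a,b)$. Choose one copy of each $\tau$ in $\rho_{a,b}$, maximally entangle it with an ancilla, and superpose these states with amplitudes $d_\tau/\sqrt R$. The queries produce a state $\ket{\psi_C}$ in a fixed $R$-dimensional space, with coordinates $\sqrt{d_\tau/R}\,\tau(C)_{jk}$. Schur orthogonality gives $\E_C\ket{\psi_C}\bra{\psi_C}=I/R$. So the $N$ operators $(R/N)\ket{\psi_C}\bra{\psi_C}$ form a measurement, and it succeeds with probability $R/N$.

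(b) Write the oracle as $e^{i\varphi}C$, with $\varphi$ and $C\in\Gamma$ uniform. After deferring all measurements, the final state is $\sum_\ell e^{i\ell\varphi}\psi_\ell(C)$. Each coordinate of $\psi_\ell$ is a combination of monomials of degree $a$ in the entries of $C$ and degree $b$ in their conjugates, where $a-b=\ell$ and $a+b\le t$. Multiplying by powers of $2^{-n}\tr CC^\dagger=1$, we can arrange that a single pair $(a,b)$ occurs for each $\ell$.

Any linear functional $F$ of $\psi_\ell(C)$ is then a combination of the orthonormal functions $\sqrt{d_\tau}\,\tau(C)_{jk}$ with $\tau$ in $\rho_{a,b}$. Their squared moduli sum to $Ns(a,b)$ at every point, so Cauchy--Schwarz gives $|F(C)|^2\le Ns(a,b)\,\E_{C'}|F(C')|^2$. Let $M_C$ be the projector for the answer $C$. Averaging over $\varphi$ removes the cross terms between different $\ell$. Summing over the $N$ possible answers, the success probability is
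\[
\frac1N\sum_{C,\ell}\|M_C\psi_\ell(C)\|^2\le\max_{a+b\le t}s(a,b)\sum_{C,\ell}\E_{C'}\|M_C\psi_\ell(C')\|^2 .
\]
The last sum is the probability of answering. With forward queries, no conjugated entries appear.

(c) Add an unused query to $C$ or to $C^*$ to the algorithm in (a). Only the pair $(a+1,b)$, or $(a,b+1)$, now occurs in the proof of (b).
\end{proof}

\subsection{Reduction to Symplectic and Orthogonal Groups}

\begin{lemma}
\label{lem:Trace}
Let $C\in\Gamma$ have image $g\in\Sp_n$. Then either $\chi(C)=0$, or
\begin{equation}
\label{eq:Trace}
|\chi(C)|^2=2^{f(g)}\quad\text{and}\quad\chi(C)^4=(-4)^{f(g)} .
\end{equation}
If $a+b=2m+2$ and $4$ divides $a-b$, then $\Sp_n$ acts on the $\cP$-fixed vectors of $\rho_{a,b}$ with character $\theta_{\eps2^m}$, where $\eps=(-1)^{(a-b)/4}$.
\end{lemma}

\begin{proof}
The number $|\chi(C)|^2$ is the trace of conjugation by $C$. In the Pauli basis this is the sum, over $v\in\ker(g-1)$, of the signs in $C\sigma_vC^\dagger=\pm\sigma_v$. The signs form a character of $\ker(g-1)$, so the sum is $0$ or $2^{f(g)}$. Now $\chi(C)$ is an algebraic integer in $\mathbb Q(i)$, and a Gaussian integer of norm $2^f$ is a power of $i$ times $(1+i)^f$. This gives \eqref{eq:Trace}.

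By Parseval's identity, $|\chi|^2$ has mean one on the coset $\cP C$. So $\chi$ is nonzero on a fraction $2^{-f(g)}$ of the coset, and there $\chi^a\bar\chi^b=(\eps2^{m+1})^{f(g)}$. The character of the fixed space is the mean of $\chi^a\bar\chi^b$ over the coset, which is $(\eps2^m)^{f(g)}$.
\end{proof}

In particular $\theta_{\eps2^m}$ is a character of $\Sp_n$ whenever $W_m^\eps$ exists. Let $\beta_n^\eps(m)$ be the total weight of the irreps of $\Sp_n$ that are \emph{missing} from it.

\begin{lemma}
\label{lem:Reduction}
\begin{enumerate}
\item[(a)] If $a+b=2m+1$ then $s(a,b)=1-\beta_n^\eps(m)$, where $\eps=+$ if $a-b\equiv\pm1\pmod8$ and $\eps=-$ otherwise.
\item[(b)] If $a+b=2m+2$ and $a-b\equiv0\pmod4$, then $s(a,b)=1$ implies $\beta_n^\eps(m)=0$ for $\eps=(-1)^{(a-b)/4}$.
\item[(c)] If $a+b=2m+2$ and $a-b\equiv2\pmod4$, then $s(a,b)=1$ if and only if $\theta_{2^m}$ contains every irrep of $\Or_n^+$ and every irrep of $\Or_n^-$.
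\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:Trace}, $\chi^a\bar\chi^b$ equals $\chi\theta_{\eps2^m}$ if $a-b\equiv1\pmod4$, and $\bar\chi\theta_{\eps2^m}$ otherwise. Both $\chi$ and $\bar\chi$ are irreducible on $\cP$. By \eqref{eq:Gallagher}, each irrep $\pi$ in $\theta_{\eps2^m}$ therefore contributes a different irrep of $\Gamma$, of dimension $2^n\dim\pi$. Its contribution to $s(a,b)$ is $\mu(\pi)$.

(b) If $s(a,b)=1$ then every irrep of $\Gamma/\cP$ occurs in $\rho_{a,b}$, so \lemref{Trace} applies.

(c) The relevant irreps of $\Gamma$ are those lying over the $4^n$ linear characters $\lambda$ of $\cP$ with $\lambda(i)=-1$. The rule $\lambda(\sigma_v)=(-1)^{Q(v)}$ identifies these characters with the quadratic forms on $V$ whose polar form is $\langle\cdot,\cdot\rangle$. So they fall into two orbits, with representatives $\lambda_\pm$ and $\Gamma_{\lambda_\pm}/\cP\cong\Or_n^\pm$.

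On $\cP$ the character $\chi^2$ is supported on the scalars, so each $\lambda$ occurs exactly once in $\rho_{2,0}$. The line carrying $\lambda$ is preserved by $\Gamma_\lambda$ and provides an extension $\tilde\lambda$. Hence $\chi^2=\Ind\tilde\lambda_++\Ind\tilde\lambda_-$. By \eqref{eq:Trace}, for one of $x=\pm2^m$,
\[
\chi^a\bar\chi^b=\chi^2\theta_x=\Ind(\tilde\lambda_+\theta_x)+\Ind(\tilde\lambda_-\theta_x).
\]
Now apply \eqref{eq:Gallagher}. The sign of $x$ does not matter, because multiplication by $\theta_{-1}$ permutes the irreps of $\Or_n^\pm$.
\end{proof}

\subsection{The Exact Number of Queries}

The following lemma says when nothing is missing. We prove it in Appendix~\ref{sec:ProofThreshold}.

\begin{lemma}
\label{lem:Threshold}
Let $n\ge1$ and $m=n+k\ge0$.
\begin{enumerate}
\item[(a)] For $(m,\eps)\ne(0,-)$, we have $\beta_n^\eps(m)=0$ if and only if $k\ge1$ and either $n<k(k+1)$, or $n=k(k+1)$ and $\eps=(-1)^k$.
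\item[(b)] $\theta_{2^m}$ contains every irrep of both $\Or_n^+$ and $\Or_n^-$ if and only if $k\ge0$ and $n<(k+1)^2$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:Exact}
Let $n\ge1$ and $T=2n+\lfloor2\sqrt n\rfloor+1$.
\begin{enumerate}
\item[(a)] An unknown $n$-qubit Clifford $C$ can be identified with certainty by $T$ parallel queries, of which at most one is to $C^*$ and the others are to $C$.
\item[(b)] No algorithm with fewer than $T$ general queries identifies every Clifford with certainty.
\item[(c)] With forward queries only, the least number that suffices is
\[
T'=\begin{cases}
T+1&\text{if $4$ divides $T$,}\\
T+2&\text{if $n=k(k+1)$ with $k$ odd and positive,}\\
T&\text{otherwise,}
\end{cases}
\]
and a parallel algorithm attains it.
\end{enumerate}
\end{theorem}

\begin{proof}
By \lemref{Success} we have to decide when $s(a,b)=1$. We use Lemmas~\ref{lem:Reduction} and~\ref{lem:Threshold} throughout. Note that $T$ is the least integer greater than $2n+2\sqrt n$, and that for integers $k\ge0$
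\begin{equation}
\label{eq:Roots}
n\le k(k+1)\iff2k+1>2\sqrt n,\qquad n<(k+1)^2\iff2k+2>2\sqrt n .
\end{equation}

Suppose $s(a,b)=1$. Clearly $a+b>0$. If $a+b=2n+2k+1$ then $k\ge0$ and $n\le k(k+1)$. If $a+b=2n+2k+2$ then $k\ge0$ and $n<(k+1)^2$, for either residue of $a-b$ modulo $4$. In both cases $a+b\ge T$, which proves (b).

For (a) and (c), first let $T=2n+2k+2$ be even, so that $n<(k+1)^2$. Then $s(a,b)=1$ whenever $a+b=T$ and $a-b\equiv2\pmod4$. If $T\equiv2\pmod4$ we take $(a,b)=(T,0)$. If $4$ divides $T$ we take $(T-1,1)$. In this second case $s(T,0)=1$ would force $n\le k(k+1)$, which by \eqref{eq:Roots} contradicts the minimality of $T$. However $s(T+1,0)=1$, since $n<(k+1)(k+2)$.

Now let $T=2n+2k+1$ be odd, so that $n\le k(k+1)$. If $n<k(k+1)$ then $s(T,0)=1$. If $n=k(k+1)$ then $T=2(k+1)^2-1$, and we need the sign $\eps=(-1)^k$. For even $k$ we have $T\equiv1\pmod8$, so $(T,0)$ has the right sign. For odd $k$ we have $T\equiv7\pmod8$, so $(T-1,1)$ has the right sign. In that case both $s(T,0)=1$ and $s(T+1,0)=1$ would require $\beta_n^+(n+k)=0$, which is false. Finally $s(T+2,0)=1$, since $n<(k+1)(k+2)$.
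\end{proof}

The lower bound also holds for algorithms that may give up. By \lemref{Success}(b), an algorithm with fewer than $T$ queries that is never wrong must answer with probability zero. Some values are as follows.
\[
\begin{array}{l|cccccccc}
n&1&2&3&4&5&7&10&100\\\hline
4n+1\ \text{(Low)}&5&9&13&17&21&29&41&401\\
T'&5&9&10&13&15&21&27&221\\
T&5&7&10&13&15&20&27&221
\end{array}
\]

\section{Learning Clifford Operations with Small Error}
\label{sec:Error}

Below the threshold, the failure probability is the weight of the missing irreps. Appendix~\ref{sec:ProofWeights} proves the following estimates for it.

\begin{lemma}
\label{lem:Weights}
There is an absolute constant $K\ge1$ such that the following hold for all $n,k\ge1$, with $c=2k+1$.
\begin{enumerate}
\item[(a)] $\beta_n^\eps(n+k)\le2^{-c^3/6+Kc}$ for both signs $\eps$.
\item[(b)] If $k(k+1)\le n$, there are a sign $\eps$ and a positive integer $n'\in[n-K,n]$ with $\beta_{n'}^\eps(n'+k)\ge2^{-c^3/6-Kc}$.
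\item[(c)] If $n\ge3$ then $\beta_n^\eps(n-2)>1/2$ for both signs $\eps$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:Error}
For $n\ge1$ and $0<\delta\le1/2$, the least number of queries that identifies every $n$-qubit Clifford with probability at least $1-\delta$ is
\[
2n+\min\Big\{2\sqrt n,\ \big(6\log_2(1/\delta)\big)^{1/3}\Big\}+O(1),
\]
where the last term is bounded independently of $n$ and $\delta$. The upper bound uses parallel forward queries, and the lower bound holds for general queries.
\end{theorem}

\begin{proof}
Define $u$ by $\delta=2^{-u^3/6}$. \thmref{Exact} gives the upper bound $2n+2\sqrt n+3$. For the other upper bound, let $c$ be the least odd integer with $c\ge u+6K$. Then $c^3-u^3\ge6Kc$. By Lemmas~\ref{lem:Reduction}(a) and~\ref{lem:Weights}(a), $s(2n+c,0)\ge1-\delta$.

For the lower bound, let $c=2k+1$ be the largest odd integer with $c\le\min\{2\sqrt n,u-6K\}$. If $c<3$ then $\min\{2\sqrt n,u\}=O(1)$, so it is enough to prove a lower bound of $2n-O(1)$. For $n\ge3$, Lemmas~\ref{lem:Weights}(c) and~\ref{lem:Success}(c) give $s(a,b)<1/2$ whenever $a+b\le2n-3$, as required.

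Suppose $c\ge3$. Then $k(k+1)\le n$ and $u^3-c^3>6Kc$, so \lemref{Weights}(b) gives $n'$ and $\eps$ with $\beta_{n'}^\eps(n'+k)>\delta$. An algorithm for $n$ qubits also works for $n'$ qubits, by padding the oracle with the identity. We may therefore argue on $n'$ qubits.

Take any $(a,b)$ with $a+b\le2n'+c-2$, and increase $a$ until equality holds. The pairs $(a+2,b)$ and $(a,b+2)$ have opposite signs in \lemref{Reduction}(a), so one of them has sign $\eps$. By monotonicity, $s(a,b)<1-\delta$. Thus at least $2n'+c-1\ge2n+c-2K-1$ queries are needed.
\end{proof}

\section{Learning Gottesman-Chuang Operations without the Inverse}
\label{sec:Hierarchy}

For $k>2$ the set $\cC_k$ is not a group, so a different argument is needed. We will show that few elements of $\cC_k$ have a large overlap with any given one. In this section, unitaries are counted up to phase unless stated otherwise.

Let $N_k$ be the number of elements of $\cC_k$, and put $M=2N_{k-1}$. For $U\in\cC_k$ the matrix $U\sigma_vU^\dagger$ is a Hermitian element of $\cC_{k-1}$, so it takes at most $M$ values, including its sign. The values on $2n$ generators determine $U$, so $N_k\le M^{2n}$. Starting from $N_1=4^n$, induction gives
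\[
\log_2M\le(2n+1)^{k-1}.
\]
Write $F(U,U')=4^{-n}|\tr U^\dagger U'|^2$. Low's uniqueness lemma \cite[Lemma 12]{Low} implies that distinct elements of $\cC_k$ satisfy
\begin{equation}
\label{eq:Gap}
F(U,U')\le1-2^{1-2k}.
\end{equation}
The next proof adapts an idea that Kaufman, Lovett and Porat \cite{KLP} used for Reed--Muller codes: a biased polynomial is determined by a few of its derivatives.

\begin{lemma}
\label{lem:List}
Let $k\ge2$ and $j\ge1$ be integers and let $U$ be unitary. At most $2M^{j+2k+3}$ elements $U'\in\cC_k$ satisfy $F(U,U')\ge2^{-j}$.
\end{lemma}

\begin{proof}
Put $\ell=j+2k+3$ and $\|A\|^2=2^{-n}\tr A^\dagger A$. Choose $P_1,\dots,P_\ell$ independently and uniformly from the $\sigma_v$. For $y\in\{0,1\}^\ell$ let $P_y=\prod_iP_i^{y_i}$, and set $\Phi(A)=2^{-\ell}\sum_yP_yAP_y^\dagger$. The map $\Phi$ keeps the Pauli terms of $A$ that commute with every $P_i$ and deletes the others. Each nonidentity term survives with probability $2^{-\ell}$.

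Let $\gamma'=2^{-n}\tr U'^\dagger U$. By Markov's inequality, for each $U'$ the bound
\begin{equation}
\label{eq:Good}
\|U'\Phi(U'^\dagger U)-\gamma'U'\|^2\le2^{1-\ell}
\end{equation}
holds with probability at least $1/2$. Fix the $P_i$ so that it holds for at least half of the $U'$ being counted.

The matrix $U'\Phi(U'^\dagger U)=2^{-\ell}\sum_y(U'P_yU'^\dagger)UP_y^\dagger$ depends on $U'$ only through the list $(U'P_iU'^\dagger)_{i\le\ell}$. Suppose that two of the counted elements $U',U''$ satisfy \eqref{eq:Good} and have the same list. Then
\[
2^{-j}\big(1-F(U',U'')\big)\le\|\gamma'U'-\gamma''U''\|^2\le2^{3-\ell}=2^{-j-2k},
\]
where the first inequality comes from projecting orthogonally to $U''$. By \eqref{eq:Gap}, $U'$ and $U''$ agree up to phase. There are at most $M^\ell$ lists, which proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:Hierarchy}
Let $k\ge2$ and $0<\delta<1$. There is a parallel algorithm with
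\[
t=4^k\left\lceil(2k+5)(2n+1)^{k-1}+\log_2(2/\delta)\right\rceil
\]
forward queries that identifies any $U\in\cC_k$ with probability $1-\delta$, and otherwise reports failure. For fixed $k$, success probability $1/2$ requires $\Omega(n^{k-1})$ general queries.
\end{theorem}

\begin{proof}
Apply each query to half of a maximally entangled state. The Gram matrix $G$ of the $N_k$ possible output states has entries of modulus $F(U,U')^{t/2}$. Fix $U$, and for $j\ge1$ consider the $U'\ne U$ with $2^{-j}\le F(U,U')<2^{1-j}$. By \lemref{List} there are at most $M^{(2k+5)j}$ of them. Each has $F^{t/2}\le2^{-jt/4^k}$. For $j=1$ this follows from \eqref{eq:Gap}, and for $j\ge2$ from $F\le2^{-j/2}$.

The off-diagonal moduli in each row of $G$ therefore sum to at most $\sum_{j\ge1}(\delta/2)^j\le\delta$, and so $G\ge(1-\delta)I$. Hence the output states are linearly independent, and their dual basis $\ket{\phi_U}$ has Gram matrix $G^{-1}\le(1-\delta)^{-1}I$. The operators $(1-\delta)\ket{\phi_U}\bra{\phi_U}$ sum to at most $I$. Completing them with a failure outcome gives the required measurement.

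The lower bound is the usual counting argument (compare \cite{ABDY}). The set $\cC_k$ contains the $2^{\binom nk}$ diagonal gates $\ket x\mapsto(-1)^{p(x)}\ket x$, where $p$ is a sum of multilinear monomials of degree $k$. After $t$ queries the state is a polynomial of degree at most $t$ in the $2^n$ diagonal entries, so it lies in a fixed space of dimension at most $(2^n+1)^t$. The average success probability is then at most $(2^n+1)^t2^{-\binom nk}$.
\end{proof}

\section{Conclusions and Further Work}
\label{sec:Conclusions}

We have found the exact number of queries needed to identify a Clifford operation, both for forward queries and for general ones, and the number needed at every error probability up to an additive constant. We have also shown that, at every fixed level of the hierarchy, access to the inverse saves at most a constant factor in queries when a small failure probability is allowed.

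The main open problem is running time. We do not know a polynomial-time exact algorithm with $(2+o(1))n$ queries, or a polynomial-time algorithm for all of $\cC_3$ without the inverse. It would also be good to remove the failure outcome from \thmref{Hierarchy}. Finally, suppose $C$ and $C^\dagger$ are available but $C^*$ is not. The exact complexity then lies between $T$ and $T'$, and we have not decided it for those $n$ where the two differ.

\appendix

\section{Proof of \lemref{Threshold}}
\label{sec:ProofThreshold}

We realise $\theta_{\eps2^m}$ on a space where $\Sp_n$ and $\Or_m^\eps$ act together. This lets us pass back and forth between irreps of the two groups. In both appendices $n=0$ is allowed.

\subsection{Two Commuting Actions}

Let $W=W_m^\eps$, and let $\omega_{n,m}^\eps=\mathbb C[W]^{\ot n}$, with basis $\ket{u_1,\dots,u_n}$. We take this space to be zero if $n<0$ or $W_m^\eps$ does not exist, and we omit $\eps$ when it is fixed. The group $\Or_m^\eps$ permutes the basis, with character $\theta_{2^n}$.

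\begin{lemma}
\label{lem:Action}
There is a unitary action of $\Sp_n$ on $\omega_{n,m}^\eps$, with character $\theta_{\eps2^m}$, that commutes with $\Or_m^\eps$. The image of $S_j$ multiplies by $(-1)^{Q(u_j)}$, the image of $\mathrm{CNOT}_{jk}$ adds $u_j$ to $u_k$, and the image of $H_j$ acts on register $j$ by $\ket u\mapsto\eps2^{-m}\sum_{u'}(-1)^{B(u,u')}\ket{u'}$.
\end{lemma}

\begin{proof}
The three operators commute with $\Or_m^\eps$. They and the claimed character are multiplicative under orthogonal sums, so we may take $m=1$. Apply \lemref{Trace} to $\rho_{2,2}$ if $\eps=+$, and to $\rho_{4,0}$ if $\eps=-$. The $\cP$-fixed space is the $n$th tensor power of the four-qubit code stabilised by $X^{\ot4}$ and $Z^{\ot4}$, as in \cite{ZKGG}. This code has basis $(\ket u+\ket{u+1111})/\sqrt2$, indexed by the even-weight strings modulo $1111$. Take these as $W$, with $B$ the dot product.

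For $\rho_{4,0}$, the gate $S$ acts as $-1$ on all three nonzero classes. For $\rho_{2,2}$, it acts as $-1$ on the class of $1100$ only. These are the forms $Q$ of type $-$ and $+$. The gate $e^{i\pi/4}H$ acts as $\eps H^{\ot4}$, which on the code is the stated Fourier transform. CNOT adds the classes.
\end{proof}

Call $w\in W$ \emph{singular} if $w\ne0$ and $Q(w)=0$. With $x=\eps2^m$, there are $(x-1)(x+2)/2$ singular vectors. Let $z\in V$ be the label of $Z$ on the first qubit.

For $w\in W$, define commuting operators $X_w\ket u=\ket{u+w}$ and $Z_w\ket u=(-1)^{B(w,u)}\ket u$. For $v=(p,q)\in V$, put
\[
E(v,w)=\bigotimes_{j=1}^n(-1)^{p_jq_jQ(w)}X_w^{p_j}Z_w^{q_j}.
\]
Then $gE(v,w)g^{-1}=E(gv,w)$ for $g\in\Sp_n$. Indeed $S$ fixes $Z_w$ and sends $X_w$ to $(-1)^{Q(w)}X_wZ_w$, $H$ exchanges $X_w$ and $Z_w$, and CNOT acts on them as it does on Pauli matrices while preserving $p\cdot q$. Also $hE(v,w)h^{-1}=E(v,hw)$ for $h\in\Or_m^\eps$.

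For nonzero $v\in V$ and singular $w\in W$, define
\[
\Pi_v=4^{-m}\sum_{u\in W}E(v,u),\qquad\Pi_w=4^{-n}\sum_{u\in V}E(u,w).
\]
The operator $\Pi_z$ projects onto $u_1=0$. By conjugation, every $\Pi_v$ projects onto a copy of the representation $\omega_{n-1,m}$ of $\Or_m^\eps$.

The operator $\Pi_w$ projects onto the vectors fixed by $X_w$ and $Z_w$ in every register. Write $W$ as an orthogonal sum $W'\oplus W''$, where $W''\cong W_1^+$ contains $w$ and $W'\cong W_{m-1}^\eps$. Then
\begin{equation}
\label{eq:RanW}
\ran\Pi_w=\mathbb C[W']^{\ot n}\ot(\ket0+\ket w)^{\ot n}.
\end{equation}
The generators in \lemref{Action} fix the last factor, so this is a copy of $\omega_{n,m-1}$.

Let $t_v(u)=u+\langle u,v\rangle v$ be the transvections of $V$. Let $r_w(u)=u+B(u,w)w$, for $Q(w)=1$, be the reflections of $W$. Put
\[
\Sigma_V=\sum_{v\ne0}\Pi_v,\quad\Sigma_W=\sum_{w\text{ singular}}\Pi_w,\quad J_V=\sum_{v\in V}t_v,\quad J_W=\sum_{Q(w)=1}r_w .
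\]
The elements $J_V$ and $J_W$ are central in the two group algebras.

\begin{lemma}
\label{lem:Identities}
On $\omega_{n,m}^\eps$, with $x=\eps2^m$ and $y=2^n$,
\begin{align}
x^2(1+\Sigma_V)&=y^2(1+\Sigma_W)+yJ_W,\label{eq:IdO}\\
x^2(1+\Sigma_V)+xJ_V&=2y^2(1+\Sigma_W).\label{eq:IdSp}
\end{align}
\end{lemma}

\begin{proof}
If $Q(w)=1$ then $\sum_vE(v,w)=\big(1+Z_w+X_w(1-Z_w)\big)^{\ot n}=y\,r_w$. Summing $E(v,w)$ over all pairs in the two possible orders gives \eqref{eq:IdO}.

The transvection $t_z$ is the image of $S_1$, and $\sum_w(-1)^{Q(w)+B(w,u)}=x(-1)^{Q(u)}$. So $\sum_w(-1)^{Q(w)}E(v,w)=x\,t_v$ for $v=z$. The same holds for every nonzero $v$ by conjugation, and it is clear for $v=0$. Summing over $v$ gives $xJ_V=y^2(1+\Sigma_W)-yJ_W$. Adding \eqref{eq:IdO} gives \eqref{eq:IdSp}.
\end{proof}

\subsection{Passing to Smaller Groups}

For $v\ne0$, let $U_v\le\Sp_n$ consist of the elements that fix $v$ and act trivially on $v^\perp/\langle v\rangle$. The stabiliser of $z$ is $U_z\rtimes\Sp_{n-1}$. The group $U_z$ is generated by the images of $S_1$, $\mathrm{CZ}_{1j}$ and $\mathrm{CNOT}_{1j}$ for $j\ge2$.

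Similarly, the stabiliser in $\Or_m^\eps$ of a singular vector $w$ is $U_w\rtimes\Or_{m-1}^\eps$. Here $U_w$ consists of the maps
\begin{equation}
\label{eq:Eichler}
u\mapsto u+B(u,u')w+B(u,w)\big(u'+Q(u')w\big),\qquad u'\in W' .
\end{equation}
Each differs from the identity by a map of rank $0$ or $2$, so $\theta_{-1}$ is trivial on $U_w$. On $w^\perp$ the map \eqref{eq:Eichler} only adds $B(u,u')w$, so $U_w$ fixes every vector in $\ran\Pi_w$.

The next lemma plays the role of Kudla's filtration \cite{Kudla}. Write $\Pi_w'$ for the version of $\Pi_w$ on registers $2,\dots,n$, and set
\[
L_w=\ket w\ot\ran\Pi'_w,\qquad L'_w=(\ket0-\ket w)\ot\ran\Pi_w' .
\]

\begin{lemma}
\label{lem:Fixed}
The subspaces of $\omega_{n,m}$ fixed by $U_z$ and by $U_w$ are, respectively,
\begin{equation}
\label{eq:Fixed}
\ran\Pi_z\oplus\bigoplus_{w\text{ singular}}L_w\qquad\text{and}\qquad\ran\Pi_w\oplus\bigoplus_{v\ne0}g_vL'_w,
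\end{equation}
where $g_v\in\Sp_n$ sends $z$ to $v$. Both $L_w$ and $L_w'$ are fixed pointwise by $U_z$ and $U_w$, and are copies of $\omega_{n-1,m-1}$ under $\Sp_{n-1}\times\Or_{m-1}^\eps$.
\end{lemma}

\begin{proof}
On the subspace $u_1=w$, the generators of $U_z$ act as $(-1)^{Q(w)}$, and as $Z_w$ and $X_w$ on the registers $j\ge2$. This gives the first formula.

For singular $w$, the operators $E(u,w)$ form a representation of the additive group $V$. Let $\omega[v]$ be the subspace on which $E(u,w)=(-1)^{\langle u,v\rangle}$ for all $u$. The group $U_w$ preserves each $\omega[v]$, and $g\,\omega[v]=\omega[gv]$ for $g\in\Sp_n$. The space $\omega[0]=\ran\Pi_w$ is fixed by $U_w$.

The space $\omega[z]$ consists of the functions on $(w^\perp)^n$ that change sign when $w$ is added to $u_1$, and are unchanged when $w$ is added to any other $u_j$. The map \eqref{eq:Eichler} multiplies such a function by $(-1)^{B(u_1,u')}$. So the function is fixed by $U_w$ exactly when it is supported on $u_1\in\{0,w\}$, that is, when it lies in $L_w'$. This gives the second formula. The last sentence follows from the first formula, from \eqref{eq:RanW}, and from the fact that $U_w$ fixes $\ket0$, $\ket w$ and $\ran\Pi'_w$.
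\end{proof}

Let $\pi$ be an irrep of $\Sp_n$. A \emph{predecessor} of $\pi$ is an irrep of $\Sp_{n-1}$ that occurs in its $U_z$-fixed vectors. Predecessors of an irrep of $\Or_m^\eps$ are defined in the same way, using $U_w$ and $\Or_{m-1}^\eps$. An irrep with no predecessor is called \emph{weakly cuspidal}. This includes all irreps of $\Sp_0$, $\Or_0^+$ and $\Or_1^-$. Taking predecessors repeatedly always leads to a weakly cuspidal irrep.

\begin{lemma}
\label{lem:Step}
The following hold for both families of groups.
\begin{enumerate}
\item[(a)] If a predecessor of $\pi$ occurs in $\omega_{n-1,m-1}$, then $\pi$ occurs in $\omega_{n,m}$.
\item[(b)] If some irrep of the smaller group is missing from $\omega_{n-1,m-1}$, then some irrep of the larger group is missing from $\omega_{n,m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sum $\bigoplus_vg_vL_w'$ is the representation of $\Sp_n$ induced from the representation $\omega_{n-1,m-1}$ of the stabiliser of $z$, on which $U_z$ acts trivially. Likewise $\bigoplus_wL_w$ is induced from the stabiliser of $w$ to $\Or_m^\eps$. Apply Frobenius reciprocity.

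(b) Let $P$ be the stabiliser of $z$ in the symplectic case, and of $w$ in the orthogonal case. Let $e_0$ be the central idempotent of the missing irrep of the smaller group. Let $e\ne0$ be the product of $e_0$ with the average over $U_z$, respectively $U_w$.

By hypothesis, $e_0$ annihilates every summand of the relevant space in \eqref{eq:Fixed} except the first. Hence $e$ acts as $e_0\ot\ket\phi\bra\phi$. In the symplectic case $\phi$ is $\ket0$ in the first register. In the orthogonal case it is the normalised last factor of \eqref{eq:RanW}.

There is a group element $h\notin P$ that acts only on the tensor factor containing $\phi$. We can take the image of $H_1$, respectively the exchange of the two singular vectors of $W''$. Then $ehe-\bra\phi h\ket\phi e$ acts as zero on $\omega_{n,m}$. It is nonzero in the group algebra, because its two terms are supported on the disjoint sets $PhP$ and $P$, and the scalar $\bra\phi h\ket\phi$ equals $\eps2^{-m}$, respectively $2^{-n}$. So the group algebra does not act faithfully, and some irrep is missing.
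\end{proof}

\subsection{First Occurrences}

For an irrep $\pi$ of $\Sp_n$ or $\Or_m^\eps$, define
\[
p_\pi(x)=\frac1{\dim\pi}\sum_g\overline{\tr\pi(g)}\;x^{f(g)} .
\]
This polynomial is monic of degree $2n$, respectively $2m$. The $\pi$-isotypic component of $\omega_{n,m}^\eps$ has dimension $\mu(\pi)p_\pi(\eps2^m)$, respectively $\mu(\pi)p_\pi(2^n)$.

\begin{lemma}
\label{lem:First}
\begin{enumerate}
\item[(a)] Let $\pi$ be a weakly cuspidal irrep of $\Sp_n$. There are integers $j_+\ge0$ and $j_-\ge1$ with $j_++j_-=2n+1$ and
\[
p_\pi(x)=\prod_{i=0}^{j_+-1}(x-2^i)\prod_{i=1}^{j_--1}(x+2^i).
\]
Thus $\pi$ occurs in $\omega_{n,m}^\eps$ exactly when $m\ge j_\eps$. On its isotypic component $\Sigma_W$ is a scalar, which is zero exactly when $m=j_\eps$.
\item[(b)] Let $\pi$ be a weakly cuspidal irrep of $\Or_m^\eps$. There are integers $j_\pm\ge0$ with $j_++j_-=2m$ and
\[
p_\pi(y)=\prod_{i=0}^{j_+-1}(y-2^i)\prod_{i=0}^{j_--1}(y+2^i).
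\]
Thus $\pi$ occurs in $\omega_{n,m}^\eps$ exactly when $n\ge j_+$. On its isotypic component $\Sigma_V$ is a scalar, which is zero exactly when $n=j_+$. The irrep $\theta_{-1}\pi$ is also weakly cuspidal, with $j_+$ and $j_-$ exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The range of $\Pi_v$ is fixed by $U_v$, so $\Sigma_V$ vanishes on the $\pi$-isotypic component. Let $\xi$ be the scalar by which $J_V$ acts in $\pi$, and let $q(x)=x^2+\xi x-2^{2n+1}$. By \eqref{eq:IdSp}, $\Sigma_W$ acts on the component as $q(x)/2^{2n+1}$. We can also compute its trace there term by term, since each $\Pi_w$ projects onto a copy of $\omega_{n,m-1}$. Comparing the two gives
\[
q(x)\,p_\pi(x)=4^n(x-1)(x+2)\,p_\pi(x/2).
\]
This holds for infinitely many $x$, so it is a polynomial identity.

Let $j_+\ge0$ be least with $p_\pi(2^{j_+})\ne0$, and let $j_-\ge1$ be least with $p_\pi(-2^{j_-})\ne0$. The right-hand side vanishes at $2^{j_+}$ and at $-2^{j_-}$, so these are the two roots of $q$. Their product gives $j_++j_-=2n+1$. We have now found $2n$ distinct roots of $p_\pi$, and they determine it.

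(b) Here $\Sigma_W$ vanishes on the component. Let $J_W$ act as $\xi$, and let $q(y)=y^2+\xi y-4^m$. By \eqref{eq:IdO}, $\Sigma_V$ acts as $q(y)/4^m$. Taking traces gives
\[
q(y)\,p_\pi(y)=4^m(y^2-1)\,p_\pi(y/2).
\]
Let $j_\pm\ge0$ be least with $p_\pi(\pm2^{j_\pm})\ne0$, and conclude as before. Multiplication by $\theta_{-1}$ does not change the $U_w$-fixed vectors, and it replaces $p_\pi(y)$ by $p_\pi(-y)$.
\end{proof}

For example, the sign character of $\Sp_2\cong S_6$ has $p_\pi(x)=(x-1)(x-2)(x-4)(x-8)$. Its absence from $\theta_8$ is the reason that two qubits need nine forward queries.

\begin{lemma}
\label{lem:Transfer}
Suppose $\omega_{n,m}^\eps\ne0$. Let $\cS$ be the set of weakly cuspidal irreps of $\Sp_n$ with $j_\eps=m$. Let $\cS'$ be the set of weakly cuspidal irreps of $\Or_m^\eps$ with $j_+=n$. Then
\begin{equation}
\label{eq:Transfer}
\sum_{\pi\in\cS}\mu(\pi)p_\pi(\eps2^m)=\sum_{\pi\in\cS'}\mu(\pi)p_\pi(2^n).
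\end{equation}
\end{lemma}

\begin{proof}
Let $\cF_V$ be the sum, over all nonzero $v$, of the $U_v$-fixed subspaces of $\omega_{n,m}^\eps$. Let $\cR_V=\sum_v\ran\Pi_v=\ran\Sigma_V$. Define $\cF_W$ and $\cR_W$ in the same way using singular vectors. \lemref{Fixed} gives
\[
\cR_V\subseteq\cF_V\subseteq\cR_V+\cF_W,\qquad\cR_W\subseteq\cF_W\subseteq\cR_W+\cF_V .
\]
Therefore $\cF_V+\cR_W=\cF_W+\cR_V$. Taking orthogonal complements,
\[
\cF_V^\perp\cap\ker\Sigma_W=\cF_W^\perp\cap\ker\Sigma_V .
\]
The space $\cF_V^\perp$ is the sum of the weakly cuspidal isotypic components for $\Sp_n$. By \lemref{First}, the left-hand side is thus the sum of the components indexed by $\cS$. Likewise the right-hand side is the sum of those indexed by $\cS'$. Compare dimensions.
\end{proof}

We now arrange the weakly cuspidal irreps in chains. For integers $r$ and $k\ge0$ and a sign $\eta$, put $\eps=(-1)^k\eta$ and define two total weights.
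\begin{itemize}
\item $\alpha_{2k}(r,\eta)$ is the weight of the weakly cuspidal irreps of $\Or_m^\eps$, where $m=r+k^2$, that have $j_+=m+k$. By \lemref{First}(b), it is also the weight of those with $j_+=m-k$.
\item $\alpha_{2k+1}(r,\eta)$ is the weight of the weakly cuspidal irreps of $\Sp_n$, where $n=r+k(k+1)$, that have $j_\eps=n-k$. This condition is equivalent to $j_{-\eps}=n+k+1$.
\end{itemize}
The weight is zero if the group does not exist. Every weakly cuspidal irrep of a symplectic group is counted in exactly one $\alpha_{2k+1}(r,\eta)$.

\begin{lemma}
\label{lem:Chain}
For all $c\ge0$, $r$ and $\eta$,
\[
2^{-\binom{c+1}3-6c}\,\alpha_0(r,\eta)\le\alpha_c(r,\eta)\le2^{-\binom{c+1}3+6c}\,\alpha_0(r,\eta).
\]
\end{lemma}

\begin{proof}
First we estimate the polynomial values in \eqref{eq:Transfer}. We use
\[
\prod_{l\ge1}(1-2^{-l})>\tfrac14,\qquad\prod_{l\ge0}(1+2^{-l})\prod_{l\ge1}(1+2^{-l})<12 .
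\]
For $\pi\in\cS$, divide each linear factor of $p_\pi(\eps2^m)$ by $\eps2^m$. This gives factors $1-2^l$ with distinct $l<0$, and factors $1+2^l$ with distinct $l\le2(n-m)$. The latter include every positive $l$ in that range. For $\pi\in\cS'$, dividing by $2^n$ gives the same description with the bound $l\le2(m-n)-1$. Hence, up to a factor between $1/4$ and $12$ in each case,
\[
\frac{p_\pi(\eps2^m)}{4^{nm}}\ \text{is}\ \begin{cases}2^{\binom{2(n-m)+1}2}&n\ge m,\\1&n<m,\end{cases}
\qquad
\frac{p_\pi(2^n)}{4^{nm}}\ \text{is}\ \begin{cases}1&n\ge m,\\2^{\binom{2(m-n)}2}&n<m.\end{cases}
\]

Fix $r$ and $\eta$, and take $m=r+k^2$ and $\eps=(-1)^k\eta$. For $n=m+k$, the sets $\cS$ and $\cS'$ have weights $\alpha_{2k+1}$ and $\alpha_{2k}$. For $n=m-k$ with $k\ge1$, they have weights $\alpha_{2k-1}$ and $\alpha_{2k}$. In either case, if one of the two weights is nonzero, then the lower bounds on $j_\pm$ in \lemref{First} show that $n\ge0$ and that $W_m^\eps$ exists. So \lemref{Transfer} applies.

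It follows that, for every $c\ge1$, $\alpha_c$ is within a factor $48<2^6$ of $2^{-\binom c2}\alpha_{c-1}$. The lemma follows from $\sum_{i\le c}\binom i2=\binom{c+1}3$.
\end{proof}

\begin{proof}[Proof of \lemref{Threshold}]
We have $\alpha_0(r,\eta)=0$ if $r<0$ or $(r,\eta)=(0,-)$, because there is no such group. The trivial group gives $\alpha_0(0,+)=1$. The two-dimensional irrep of $\Or_1^-\cong S_3$ has $p_\pi(y)=y^2-1$, so $\alpha_0(1,-)>0$. By \lemref{Chain}, $\alpha_c(r,\eta)$ is positive exactly when $\alpha_0(r,\eta)$ is.

(a) Let $k\ge1$, and suppose that an irrep of $\Sp_n$ is missing from $\omega_{n,n+k}^\eps$. By \lemref{Step}(a), there is some $n_0\le n$ and a weakly cuspidal irrep of $\Sp_{n_0}$ that is missing from $\omega_{n_0,n_0+k}^\eps$. It has $j_\eps=n_0+k'+1$ with $k'\ge k$. So $\alpha_{2k'+1}(r,\eta)>0$ for $r=n_0-k'(k'+1)$ and $\eta=(-1)^{k'+1}\eps$. This forces $r\ge0$, and hence $n\ge k(k+1)$. If equality holds then $k'=k$, $r=0$ and $\eta=+$, so $\eps=(-1)^{k+1}$. Thus the stated condition is sufficient.

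Conversely, let $k\ge0$. The positivity of $\alpha_{2k+1}(0,+)$ gives an irrep missing from $\omega_{n,n+k}^\eps$ when $n=k(k+1)$ and $\eps=(-1)^{k+1}$. The positivity of $\alpha_{2k+1}(1,-)$ gives one when $n=k(k+1)+1$ and $\eps=(-1)^k$. \lemref{Step}(b) extends both statements to all larger $n$. Negative $k$ follows from $k=0$, because $\omega_{n,m-1}$ embeds in $\omega_{n,m}$.

(b) The character $\theta_{2^m}$ of $\Or_n^\eps$ is that of $\omega_{n+k,n}^\eps$. Let $k\ge0$, and suppose that an irrep is missing. As before, there is some $n_0\le n$ and a weakly cuspidal irrep of $\Or_{n_0}^\eps$ with $j_+=n_0+k'$ and $k'\ge k+1$. Then $\alpha_{2k'}(n_0-k'^2,\eta)>0$ for some $\eta$, so $n\ge(k+1)^2$.

Conversely, the positivity of $\alpha_{2k+2}(0,+)$ gives a missing irrep when $n=(k+1)^2$ and $\eps=(-1)^{k+1}$. \lemref{Step}(b) extends this to all larger $n$. Negative $k$ again follows from $k=0$.
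\end{proof}

\section{Proof of \lemref{Weights}}
\label{sec:ProofWeights}

\lemref{Chain} controls the weight of weakly cuspidal irreps. To handle the others, we show that long sequences of predecessors carry little weight.

\begin{lemma}
\label{lem:Series}
There are absolute constants $\kappa_j$, for $j\ge0$, with $\sum_j\kappa_j<\infty$ and the following property. Let $\pi_0$ be an irrep of $\Sp_{n-j}$. The irreps of $\Sp_n$ from which $\pi_0$ can be reached by taking $j$ predecessors have total weight at most $\kappa_j\,\mu(\pi_0)$.
\end{lemma}

\begin{proof}
Take $\kappa_0=1$, and let $j\ge1$. The stabiliser in $\Sp_n$ of the span of the labels of $Z_1,\dots,Z_j$ is $P=U\rtimes(\GL_j(\F)\times\Sp_{n-j})$, where
\[
|U|=2^{2j(n-j)+j(j+1)/2},\qquad[\Sp_n:P]=\prod_{i=0}^{j-1}\frac{4^{n-i}-1}{2^{i+1}-1}\le4|U| .
\]
The $j$ successive groups $U_z$ used in taking predecessors generate the product of $U$ with the unitriangular subgroup of $\GL_j(\F)$. So each irrep in question occurs in $\Ind_P^{\Sp_n}(\tau\ot\pi_0)$, for some irrep $\tau$ of $\GL_j(\F)$ with a nonzero vector fixed by the unitriangular subgroup. For a given $\tau$, the distinct constituents have total weight at most
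\[
\frac{\big([\Sp_n:P]\dim\tau\,\dim\pi_0\big)^2}{|\Sp_n|}=\frac{[\Sp_n:P]}{|U|}\,\mu(\tau)\mu(\pi_0)\le4\mu(\tau)\mu(\pi_0).
\]

Over $\F$ the unitriangular subgroup is the Borel subgroup. The irreps $\tau$ are therefore indexed by the partitions $\lambda$ of $j$, and the hook formula \cite[Chapter IV]{Macdonald} gives
\[
\dim\tau_\lambda=2^{\binom j2-\sum_i\binom{\lambda_i}2}\;\frac{\prod_{i=1}^j(1-2^{-i})}{\prod_h(1-2^{-h})},
\]
where $h$ runs over the hook lengths of $\lambda$. The hook lengths within each of the $\lambda_1$ columns are distinct, so the denominator is at least $4^{-\lambda_1}$. Since $2\lambda_1-\binom{\lambda_1}2\le3$, we get $\dim\tau_\lambda\le2^{\binom j2+3}$. With $|\GL_j(\F)|\ge2^{j^2}/4$, this gives $\mu(\tau_\lambda)\le2^{8-j}$. There are $2^{O(\sqrt j)}$ partitions of $j$, so we can take $\kappa_j=2^{-j+O(\sqrt j)}$.
\end{proof}

\begin{proof}[Proof of \lemref{Weights}]
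Recall that $\binom{c+1}3=(c^3-c)/6$ and that $\alpha_0(r,\eta)\le1$.

(a) As in the proof of \lemref{Threshold}, every missing irrep leads by predecessors to a weakly cuspidal irrep of some $\Sp_{n-j}$ that is counted in $\alpha_{c'}$ for an odd $c'\ge c$. Given $j$ and $c'$, the value of $r$ is determined and there are two choices of $\eta$. Lemmas~\ref{lem:Chain} and~\ref{lem:Series} give
\[
\beta_n^\eps(n+k)\le\sum_{j\ge0}\kappa_j\sum_{c'\ge c}2\cdot2^{-\binom{c'+1}3+6c'}\le2^{-c^3/6+O(c)} .
\]

(b) We first show that $\alpha_0$ is bounded below somewhere near every $r\ge0$. Count all the irreps of $\Sp_r$ in the same way as in (a). This gives
\[
1\le\sum_{j,l\ge0}\sum_{\eta}\kappa_j\,2^{-\binom{2l+2}3+6(2l+1)}\,\alpha_0\big(r-j-l(l+1),\eta\big).
\]
The coefficients of $\alpha_0$ do not depend on $r$ and have a finite sum $A$. Choose an absolute constant $R$ such that the coefficients with $j+l(l+1)>R$ sum to at most $1/2$. The remaining terms contribute at least $1/2$. So there are $r'$ and $\eta$ with $\max\{0,r-R\}\le r'\le r$ and $\alpha_0(r',\eta)\ge1/(2A)$.

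Apply this with $r=n-k(k+1)$. Put $n'=r'+k(k+1)$ and $\eps=(-1)^{k+1}\eta$, so that $n'$ is positive and lies in $[n-R,n]$. The irreps counted in $\alpha_c(r',\eta)$ have $j_\eps=n'+k+1$, and so they are missing from $\omega_{n',n'+k}^\eps$. By \lemref{Chain}, their weight is at least $2^{-c^3/6-6c}/(2A)$.

(c) Let $m=n-2$. The image of the group algebra of $\Sp_n$ on $\omega_{n,m}^\eps$ has dimension $(1-\beta_n^\eps(m))|\Sp_n|$. It lies in the commutant of $\Or_m^\eps$, whose dimension is the number of orbits of $\Or_m^\eps$ on linear maps $\F^{2n}\to W$. By Witt's theorem, an orbit is determined by the kernel of the map and the induced quadratic form on the quotient.

The kernel has dimension $e\ge4$. For each $e$, the number of choices is at most
\[
4\cdot2^{e(2n-e)}\cdot2^{\binom{2n-e+1}2}=4\cdot2^{\binom{2n+1}2-\binom{e+1}2}.
\]
Since $|\Sp_n|\ge2^{\binom{2n+1}2}/2$, we conclude that $1-\beta_n^\eps(m)\le8\sum_{e\ge4}2^{-\binom{e+1}2}<1/2$.
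\end{proof}

\end{document}
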